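# Time-dependent counting statistics of the cold 1d short-range Riesz gas from Newton's equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles in a one-dimensional harmonic trap with pair repulsion $|x|^{-k}$, $k>1$. They start in thermal equilibrium and evolve by Newton's equations. The temperature is $o(N^{2k/(k+2)})$, which includes every fixed temperature. We prove three results on arbitrary fixed time intervals.

First, the typical fluctuations of bulk particle positions and particle numbers are governed by an explicit Gaussian solution of the linearized Euler equations. Second, the large deviations of smooth multi-time linear statistics, in an $N$-independent neighbourhood of the mean, are given by the least energy of a solution of the nonlinear Euler equations. This derives ballistic macroscopic fluctuation theory in that range without noise, integrability or an ergodic hypothesis. For sharp particle numbers we obtain the large deviations to quadratic order. Third, for the Calogero–Moser gas, $k=2$, we obtain the whole large deviation function of sharp particle numbers at several times. For the transfer of particles across the centre of the trap it is explicit and has a second-order transition.

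## 1 Introduction

The full counting statistics (FCS) of a gas is the law of the number of particles in a domain. At one time, and in classical equilibrium, it is a property of the Gibbs measure alone. At several times it describes transport, since the difference of two counts is an integrated current. It then depends on the dynamics, and much less is known.

We study this question for the short-range Riesz gas, with Hamiltonian
$$\tilde H=\sum_{i=1}^N\frac{p_i^2+x_i^2}{2}+J\sum_{i<j}|x_i-x_j|^{-k},\qquad k>1,\quad J>0. \tag{1}$$
Its equilibrium density was found in [2, 3]. Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] computed its single-time FCS at fixed temperature by a saddle-point method. They found large deviations with speed $N^{(3k+2)/(k+2)}$ and a variance scale $N^{(2-k)/(2+k)}$. Higher cumulants were computed in [4]. Dynamical fluctuations have been studied for Brownian particles [5], and the hydrodynamics of the Newtonian gas in [6].

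For Hamiltonian systems there are two general predictions. Typical equilibrium fluctuations should be transported by the linearized Euler equations [7]. Large fluctuations should arise from a rare initial state which then follows the nonlinear Euler equations. The second prediction is known as ballistic macroscopic fluctuation theory (BMFT) [8].

Both rest on local equilibrium, which cannot at present be proved for a general deterministic system. Existing derivations of Euler behaviour for thermal states add noise [9], use exact solvability as for hard rods [7], or leave the space of conserved quantities unidentified [10]. Dynamical large deviations of hard spheres are known in the dilute kinetic limit, for short times [11]. Smooth continuum limits are known for well-prepared cold initial data [12, 13]. These last results do not determine probabilities, because the cheapest way to produce a rare event might start from data that are not well prepared.

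In this paper we prove both predictions for (1) in the temperature regime of [1], the second for smooth observables and small deviations of order $N$. To our knowledge this is the first derivation of BMFT from Newton's equations for a short-range interacting gas that does not rely on integrability.

The starting point is the observation in [1] that, at fixed temperature, entropy is negligible compared with energy. We combine it with the homogeneity of the potential, which bounds any excess pressure by the excess energy. As a result we can compare *every* Newtonian trajectory with one optimal Euler solution, and local equilibrium is never assumed.

Section 2 fixes the notation and Section 3 states the results. Section 4 treats typical fluctuations, Section 5 large deviations, and Section 6 the case $k=2$. We conclude in Section 7. Appendix A constructs the optimal Euler solution up to the edges of the gas.

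## 2 Relevant properties of the Riesz gas and notations

The particles never cross, so we keep them in increasing order. Put
$$\alpha_k=\frac{k}{k+2},\qquad l_0^{k+2}=\frac{2J(k+1)\zeta(k)}{B(\frac12,1+\frac1k)^{k}},\qquad (y_i,v_i)=\frac{(x_i,p_i)}{l_0N^{\alpha_k}}.$$
Time is not rescaled. The dynamics and the Gibbs weight $e^{-H/\theta}$ at inverse temperature $\beta$ are then given by
$$H=\sum_i\frac{v_i^2}{2}+U,\qquad U=\sum_i\frac{y_i^2}{2}+\sum_{i<j}\phi\big(N(y_j-y_i)\big),\qquad \theta=\frac1{\beta l_0^2N^{2\alpha_k}}, \tag{2}$$
where $\phi(s)=gs^{-k}$ and $g=Jl_0^{-k-2}$.

**Throughout, $k$ and $J$ are fixed and $\theta=\theta_N\to0$, at an arbitrary rate.** At fixed $\beta$, the quantities $N/\theta$ and $N\theta$ are proportional to the speed and the variance scale found in [1].

We write $\mathbb P$ and $\mathbb E$ for the Gibbs measure, which is invariant under the flow. Empirical averages are denoted by $\langle f\rangle=N^{-1}\sum_if(y_i,v_i)$. The index is $\mathcal I(w,t)=\#\{i:y_i(t)\le w\}$, and the number of particles in a box is a difference of two indices.

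The internal energy density, and the pressure as a function of the enthalpy $h$, are
$$F(\rho)=g\zeta(k)\rho^{k+1},\qquad P(h)=\sup_{\rho\ge0}\,[h\rho-F(\rho)]=\text{const}\cdot h_+^{1+1/k}. \tag{3}$$
In equilibrium,
$$h_0=\frac{1-y^2}2,\qquad \rho_0=P'(h_0)=\frac{(1-y^2)_+^{1/k}}{B(\frac12,1+\frac1k)},\qquad p_0=P(h_0)=kF(\rho_0),\qquad p_0'=-y\rho_0. \tag{4}$$
Let $z(m)$, $0<m<1$, be the quantile function of $\rho_0$.

*Euler equations.* An **Euler solution** is a $C^2$ function $X(t,z)$ on $[0,T]\times[-1,1]$ with $X_z>0$ and
$$X_{tt}=-X-\rho_0^{-1}\big(p_0X_z^{-k-1}\big)_z. \tag{5}$$
Its density $\rho$ is the image of $\rho_0$ under $X(t,\cdot)$, and its velocity is defined by $u(t,X)=X_t$. They solve the isentropic Euler equations in the trap, with pressure $kF(\rho)$. The energy
$$\mathcal H[X]=\int\big[\tfrac12(u^2+y^2)\rho+F(\rho)\big]dy$$
is conserved. The static solution $X=\mathrm{id}$ has energy $E_0=\frac12-\int p_0$.

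*Sound modes.* The linearization of (5) is $\eta_{tt}+\mathcal A_X\eta=0$, where
$$\mathcal A_X\eta=\eta-(k+1)\rho_0^{-1}\big(p_0X_z^{-k-2}\eta_z\big)_z. \tag{6}$$
Let $(\cdot,\cdot)$ be the scalar product of $L^2(\rho_0)$, and let $\xi_n$ be its orthonormal (Gegenbauer) polynomial of degree $n-1$. The $\xi_n$ are the eigenfunctions of $\mathcal A=\mathcal A_{\rm id}$. The quadratic form and the eigenvalues of $\mathcal A$ are
$$a(\eta)=\int\big[\rho_0\eta^2+(k+1)p_0\eta'^2\big],\qquad \omega_n^2=n\Big(1+\frac{k(n-1)}2\Big). \tag{7}$$
These are the familiar frequencies of a trapped polytropic fluid [14].

Suppose that $\eta\in H^1_{\rm loc}(-1,1)$ and $a(\eta)<\infty$. Since $\rho_0\eta$ is integrable, $p_0\eta\to0$ along some sequences tending to $\pm1$. Integration by parts then gives $a(\eta,\xi_n)=\omega_n^2(\eta,\xi_n)$. Hence the $\xi_n/\omega_n$ form an orthonormal basis of this space for the form $a$.

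Evaluation at an interior point is continuous for $a$, so $\sum_n\xi_n(z)^2/\omega_n^2<\infty$ when $|z|<1$. We can therefore define
$$\Xi(t,z)=\sum_{n\ge1}\frac{a_n\cos\omega_nt+b_n\sin\omega_nt}{\omega_n}\,\xi_n(z), \tag{8}$$
where the $a_n,b_n$ are independent standard Gaussian variables.

## 3 Summary of the main results

*Typical fluctuations.* For $|w|<1$, let $m_N(w)$ be the point where the linear interpolation of $i\mapsto\mathbb Ey_i$ equals $w$. We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives.

**Theorem 1.** *Let $k>1$ and $\theta\to0$. The following limits hold jointly in law for any finite collection of fixed times and observables.*

*(a) If $i/N\to m\in(0,1)$ and $r\in C_b^\infty$, then*
$$\sqrt{N/\theta}\,\big(y_i(t)-\mathbb Ey_i\big)\to\Xi(t,z(m)),\qquad \sqrt{N/\theta}\,\big(\langle r\rangle_t-\mathbb E\langle r\rangle\big)\to\int r'\,\Xi(t,\cdot)\,\rho_0. \tag{9}$$

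*(b) If $N\theta\to\infty$ and $|w|<1$, then*
$$\frac{\mathcal I(w,t)-m_N(w)}{\sqrt{N\theta}}\to-\rho_0(w)\,\Xi(t,w).$$

*(c) Suppose that $\sqrt{N\theta}\to b<\infty$, that $|w|<1$, and that the fractional part of $m_N(w)$ tends to $\vartheta$, possibly along a subsequence. If $b=0$, suppose also that $0<\vartheta<1$. Then*
$$\mathcal I(w,t)-\lfloor m_N(w)\rfloor\to\big\lfloor\vartheta-b\,\rho_0(w)\,\Xi(t,w)\big\rfloor.$$

At fixed temperature, (b) applies to $1<k<2$ and (c) to $k\ge2$. For polynomials $\eta$ one has $a(\eta)=\int F''(\rho_0)[(\rho_0\eta)']^2$. This is the second variation of the functional used in [1], so at equal times the covariance of the Gaussian field agrees with the one found there.

*Large deviations.* Fix $0<t_1<\dots<t_n<T$ and functions $r_1,\dots,r_n$. Define
$$S_N=\sum_j\langle r_j\rangle_{t_j},\qquad S[X]=\sum_j\int r_j(X(t_j,z))\rho_0(z)\,dz,\qquad \sigma^2=\operatorname{Var}\sum_j\int\Xi(t_j,\cdot)\,\rho_0\,dr_j, \tag{10}$$
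and put $\|r\|=\sum_j\|r_j\|_{C^7}$.

**Theorem 2.** *For every $k>1$ and $T>0$ there is $\varepsilon_0>0$ with the following property. If $r_j\in C_b^\infty$ and $\|r\|\le\varepsilon_0$, then $S[X]-\mathcal H[X]$ has a unique maximizer $X^r$ among all Euler solutions on $[0,T]$. For $\theta\to0$,*
$$\lim_{N\to\infty}\frac\theta N\log\mathbb E\,e^{NS_N/\theta}=\max_X\big\{S[X]-\mathcal H[X]+E_0\big\}. \tag{11}$$
*Under the Gibbs measure tilted by $e^{NS_N/\theta}$, the empirical density converges weakly to that of $X^r$, in probability and uniformly on $[0,T]$.*

Formula (11) is the variational principle of BMFT, with the energy as the cost of the initial state. The threshold $\varepsilon_0$ does not depend on $N$, so the nonlinearity of (5) is kept in full.

**Corollary.** *Let $k>1$, $\theta\to0$ and $\sigma^2>0$.*

*(a) If $r_j\in C_b^\infty$, there is $\delta_0>0$ such that, for $0<\delta<\delta_0$,*
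$$-\lim_{N\to\infty}\frac\theta N\log\mathbb P\big(S_N\ge S[\mathrm{id}]+\delta\big)=\Psi(\delta):=\min\big\{\mathcal H[X]-E_0:\ S[X]=S[\mathrm{id}]+\delta\big\}. \tag{12}$$
*The minimum is over Euler solutions, and $\Psi(\delta)=\delta^2/(2\sigma^2)+o(\delta^2)$.*

*(b) Let the $r_j$ be step functions with finitely many jumps, all in $(-1,1)$, so that $S_N$ is a linear combination of particle numbers. Then the upper and lower limits corresponding to the left side of (12) are both $\delta^2/(2\sigma^2)+o(\delta^2)$ as $\delta\downarrow0$.*

*The Calogero–Moser gas.* For $k=2$ we need neither smoothness nor smallness.

**Theorem 3.** *Let $k=2$ and $\theta\to0$. For any real $w_j,t_j$, the vector $(\mathcal I(w_j,t_j)/N)_{j\le n}$ satisfies a large deviation principle with speed $N/\theta$ and rate function*
$$\Phi(c)=\min\Big\{\iint\frac{y^2+v^2}2f-\frac14:\ \ 0\le f\le\frac1\pi,\ \iint f=1,\ \iint_{y\cos t_j+v\sin t_j\le w_j}f=c_j\ \ \forall j\Big\}. \tag{13}$$
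*In particular, for $0<t<\pi$ the transferred fraction $[\mathcal I(0,0)-\mathcal I(0,t)]/N$ has rate function*
$$\Psi_t(q)=\frac{\pi q^2}{4t}+\frac{(\pi|q|-t)_+^2}{4t(\pi-t)},\qquad |q|\le1. \tag{14}$$

The second derivative of (14) jumps at $|q|=t/\pi$.

## 4 Derivation of the typical fluctuations

### 4.1 Energy estimates

For a function $\chi(y,y')$ we abbreviate $\chi(y,y)$ to $\chi(y)$, and set
$$W[\chi]=\frac1N\sum_{i<j}\chi(y_i,y_j)\,\phi\big(N(y_j-y_i)\big),\qquad \Delta_h[\chi]=W[\chi]-\langle\chi h_+\rangle+\int\chi P(h)\,dy.$$

**Lemma 1.** *Let $\chi$ and $h_+$ range over uniformly bounded, uniformly Lipschitz families, with $h_+$ supported in a fixed bounded interval. Then, uniformly over all configurations, $\Delta_h[\chi]\ge-o(1)$ when $\chi\ge0$. For $\chi$ of either sign,*
$$|\Delta_h[\chi]|\le\|\chi\|_\infty\,\Delta_h[1]+o(1). \tag{15}$$

*Proof.* Cut the fixed interval into cells of length $\ell$, and keep only the pairs inside a cell. If a cell holds $n$ particles, the $n-s$ distances $y_{i+s}-y_i$ in it have sum at most $s\ell$. Apply Jensen's inequality for each $s\le M$, and put $c_M=\zeta(k)^{-1}\sum_{s\le M}s^{-k}$. For every constant $\bar h\ge0$, the cell contributes to $W[1]$ at least
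$$c_M\,\ell F\Big(\frac{(n-M)_+}{N\ell}\Big)\ge c_M\Big[\bar h\,\frac{n-M}N-\ell P(\bar h)\Big].$$
Replacing $\chi$ and $h_+$ by their infima on each cell costs $O(\ell)$ in total. Let $N\to\infty$, then $M\to\infty$ and $\ell\to0$. This proves the first claim. Applying it to $\|\chi\|_\infty\pm\chi$ gives (15). ∎

Let $h$ be locally Lipschitz and tend to $-\infty$ at infinity. Suppose that $\rho=P'(h)$ is a probability density, positive on a single interval, and let $u$ be bounded and continuous. The energy relative to this fluid state is
$$D=\tfrac12\langle(v-u)^2\rangle+\Delta_h[1]+\langle h_-\rangle=\tfrac12\langle(v-u)^2\rangle+W[1]-\langle h\rangle+\int P(h). \tag{16}$$
Each of the three terms in the first expression is at least $-o(1)$. For $(h,u)=(h_0,0)$, the quantity $D$ equals $D_0:=H/N-E_0$.

For bounded Lipschitz $f$, Lemma 1 applied to $h+\tau f$ gives
$$\tau\Big(\langle f\rangle-\int f\rho\Big)\le D+\int\big[P(h+\tau f)-P(h)-\tau f\rho\big]+o(1). \tag{17}$$
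The integral is $O(|\tau|^{1+1/k})$ for small $\tau$. Hence, for large $N$, a small value of $D$ forces the empirical density to be weakly close to $\rho$.

**Lemma 2.** *For each $\delta>0$ there is $c>0$ such that $\{D\le\delta\}$ has phase-space volume at least $(c/N)^N$ for large $N$. Moreover, for uniformly bounded functions $S_N$ and any measurable set $B$,*
$$\frac\theta N\log\Big(N!\int_Be^{(NS_N-H)/\theta}\Big)\le(1-\theta)\sup_B\,(S_N-H/N)+C\theta. \tag{18}$$

*Proof.* Place $y_i$ at the quantile $(i-\frac12)/N$ of $\rho$. Then $N(y_{i+s}-y_i)$ is at least $s/\|\rho\|_\infty$, and in the bulk it is asymptotic to $s/\rho(y_i)$. By dominated convergence $W[1]\to\int F(\rho)$.

Now let each $y_i$ move by at most $c/N$, and take $|v_i-u(y_i)|\le c$. Distances change by factors $1+O(c)$. Since $F(\rho)-h\rho+P(h)=0$, we get $D\le O(c)+o(1)$.

For (18), write $(NS_N-H)/\theta=(\theta^{-1}-1)(NS_N-H)+NS_N-H$. Then use $\int e^{-H}\le(2\pi)^N/N!$ on the ordered sector. ∎

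Lemma 2 shows that the partition function $\mathcal Z$ satisfies $\frac\theta N\log(N!\mathcal Z)\to-E_0$. It also gives, uniformly in $s\ge0$,
$$\mathbb P(D_0\ge s)\le\exp\Big(-\frac N\theta\big[(1-\theta)s-o(1)\big]\Big). \tag{19}$$
Thus $D_0\to0$ in every $L^q$, and the empirical density tends to $\rho_0$. By (15), for bounded Lipschitz $\chi$,
$$W[\chi]\to\int\chi F(\rho_0)\quad\text{in }L^1(\mathbb P). \tag{20}$$

### 4.2 Pressure and gaps

Define
$$G_i=N(y_{i+1}-y_i),\qquad R_i=\frac1N\sum_{l>i}y_l,\qquad \Pi_i=\sum_{j\le i<l}|\phi'|\big(N(y_l-y_j)\big).$$
Up to normalization, $\Pi_i$ is the mechanical pressure considered in [1]. Integration by parts in the direction $\sum_{l>i}\partial_{y_l}$ gives
$$\mathbb E\big[(R_i-\Pi_i)G_i^q\big]=\theta q\,\mathbb E\,G_i^{q-1},\qquad q\in\mathbb R. \tag{21}$$
There are no boundary terms, because the Gibbs weight vanishes to infinite order at collisions.

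The potential $U$ is strictly convex on the ordered sector. The Brascamp–Lieb inequality [15] therefore reads
$$\frac N\theta\operatorname{Var}f\le\mathbb E\max_{a_N(\eta)\le1}(\eta\cdot\nabla f)^2,\qquad a_N(\eta)=\frac1N\sum_i\eta_i^2+N\sum_{i<j}\phi''\big(N(y_j-y_i)\big)(\eta_j-\eta_i)^2. \tag{22}$$

**Lemma 3.** *If $i/N\to m\in(0,1)$, then $G_i\to1/\rho_0(z(m))$ in $L^q(\mathbb P)$ for every finite $q$.*

*Proof.* **Negative moments.** By (19), all moments of $|R_i|\le(2H/N)^{1/2}$ are bounded. Since $\Pi_i\ge kgG_i^{-k-1}$, equation (21) gives, for $q>0$,
$$kg\,\mathbb EG_i^{-q-k-1}\le\mathbb E|R_i|G_i^{-q}+\theta q\,\mathbb EG_i^{-q-1}.$$
By Hölder's inequality, all negative moments are bounded uniformly in $i$ and $N$.

**Positive moments.** Put $\epsilon=\min(1,\frac{k-1}2)$. Then $\Pi_i\le G_i^{-\epsilon}\Pi_i'$, where
$$\Pi_i'=kg\sum_{j\le i<l}[N(y_l-y_j)]^{-k-1+\epsilon}.$$
At most $s$ terms of this sum have $l-j=s$. By Jensen's inequality each of them is $O(s^{-k-1+\epsilon})$ in every $L^q$. Since $k-\epsilon>1$, all moments of $\Pi_i'$ are bounded.

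The difference $|R_i-p_0(z(i/N))|$ is at most the Wasserstein-1 distance between the empirical density and $\rho_0$. By (17) and (19), for $i$ in the bulk we have $R_i\ge c>0$ outside an event of probability $e^{-cN}$. That event contributes $o(1)$ to $\mathbb E(c+|R_i|)G_i^q$, because $G_i\le2N\sqrt{2H}$. Hence, for $q\ge1$,
$$c\,\mathbb EG_i^q\le\mathbb E\,\Pi_i'G_i^{q-\epsilon}+\theta q\,\mathbb EG_i^{q-1}+o(1).$$
So the positive moments are bounded uniformly for $i/N$ in compact subsets of $(0,1)$.

**The limit.** By (22), $\operatorname{Var}G_i\le\theta\,\mathbb E[1/\phi''(G_i)]\to0$. Along a subsequence, therefore, $G_{i+n}$ tends to a constant $g_n\in[c,C]$ for every $n\in\mathbb Z$. Let $(x_n)$ be the infinite configuration with gaps $x_{n+1}-x_n=g_n$. By (21) with $q=0$, it has pressure $\Pi_n=p_0(z(m))$ across every gap.

The sequences in $[c,C]^{\mathbb Z}$ with this property form a compact, shift-invariant set. Choose one that maximizes $g_0$. For it, with $f=|\phi'|$,
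$$0=\Pi_1-2\Pi_0+\Pi_{-1}=\sum_{s\ge1}\big[f(x_{s+1}-x_1)-f(x_s-x_0)\big]+\sum_{s\ge1}\big[f(x_0-x_{-s})-f(x_1-x_{1-s})\big].$$
Each bracket is nonnegative, since $g_{\pm s}\le g_0$ and $f$ is strictly decreasing. Thus all gaps equal $g_0$. (This maximum principle appears in [16].) The pressure of this lattice is $kF(1/g_0)$, so $g_0=1/\rho_0(z(m))$.

The same argument applies to a sequence that minimizes $g_0$. The set therefore consists of one constant sequence. ∎

### 4.3 A sharp variance bound

**Lemma 4.** *If $i/N\to m\in(0,1)$, $\tau\in\mathbb R$ and $r\in C_b^\infty$, then*
$$\limsup\frac N\theta\operatorname{Var}\big(\tau y_i+\langle r\rangle\big)\le\sum_n\frac{[\tau\xi_n(z(m))+(r',\xi_n)]^2}{\omega_n^2}. \tag{23}$$

*Proof.* Let $M_N$ be the maximum in (22) for this observable. Regard $\eta$, by linear interpolation, and $G$, as a step function, as functions of $j/N$. Suppose that $a_N(\eta)\le1$, and let $K\subset(0,1)$ be a compact interval. The nearest-neighbour terms of $a_N$ and Hölder's inequality give
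$$\int_K|\eta'|^{3/2}\le\Big(\int_K\phi''(G)^{-3}\Big)^{1/4}.$$
Together with the $L^2$ bound on $\eta$ and Lemma 3, this shows that $M_N$ is bounded in $L^2(\mathbb P)$.

It is therefore enough to bound $\limsup M_N$ along deterministic configurations whose empirical densities tend to $\rho_0$, and for which $G\to1/\rho_0(z(\cdot))$ in every $L^q(K)$.

Along such a sequence, a subsequence of the maximizers converges to some $\hat\eta$. The convergence holds locally uniformly, weakly in $L^2(0,1)$ and weakly in $W^{1,3/2}_{\rm loc}$. For fixed $s$, the function $N(\eta_{j+s}-\eta_j)$ converges weakly to $s\hat\eta'$. Its weight in $a_N$ converges in measure to $\phi''(s/\rho_0)$. Truncating the weights and using weak lower semicontinuity, we obtain
$$1\ge\int_0^1\Big[\hat\eta^2+\sum_{s\ge1}s^2\phi''(s/\rho_0)\,\hat\eta'^2\Big]dm=a(\eta),\qquad\text{where }\eta(z(m))=\hat\eta(m).$$
Meanwhile $M_N\to[\tau\eta(z(m))+(r',\eta)]^2$. Expanding $\eta$ in the basis $\xi_n/\omega_n$ and applying Cauchy–Schwarz gives (23). ∎

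### 4.4 Proof of Theorem 1

We show that each mode saturates a sum rule, a device familiar from the theory of collective oscillations [14]. Choose $f_n\in C_c^\infty$ with $f_n'=\xi_n$ on $[-1,1]$, and put
$$A_n=\sqrt{N/\theta}\,\big(\langle f_n\rangle-\mathbb E\langle f_n\rangle\big),\qquad B_n=\frac1{\sqrt{N\theta}}\sum_j\big[f_n'(y_j)\partial_jU-\theta f_n''(y_j)\big].$$
Newton's equations give
$$\dot A_n=\sqrt{N/\theta}\,\langle f_n'v\rangle,\qquad \ddot A_n=\sqrt{N/\theta}\,\langle f_n''(v^2-\theta)\rangle-B_n.$$
The first term of $\ddot A_n$ has mean square $O(\theta)$. For a function $\Gamma$ of the positions, integration by parts gives
$$\mathbb E[B_n\Gamma]=\sqrt{\theta/N}\;\mathbb E\sum_jf_n'(y_j)\partial_j\Gamma. \tag{24}$$

Taking $\Gamma=A_n$ gives $\mathbb EB_nA_n\to1$. Next take $\Gamma=B_n$ and integrate by parts once more. Write $\gamma^{[1]}(y,y')=\frac{\gamma(y)-\gamma(y')}{y-y'}$ for a divided difference. By (20),
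$$\mathbb EB_n^2=\mathbb E\langle f_n'^2\rangle+k(k+1)\,\mathbb E\,W\big[((f_n')^{[1]})^2\big]+\theta\,\mathbb E\langle f_n''^2\rangle\to a(\xi_n)=\omega_n^2.$$
Finally, Lemma 4 gives $\limsup\mathbb EA_n^2\le\omega_n^{-2}$. Combining the three estimates,
$$\limsup\mathbb E(B_n-\omega_n^2A_n)^2\le\omega_n^2-2\omega_n^2+\omega_n^2=0.$$

So $\ddot A_n+\omega_n^2A_n\to0$ in $L^2(\mathbb P)$, and by stationarity the same bound holds at every time. Duhamel's formula yields
$$A_n(t)-A_n(0)\cos\omega_nt-\omega_n^{-1}\dot A_n(0)\sin\omega_nt\to0\quad\text{in }L^2(\mathbb P).$$

We now identify the initial law. Let $\varphi_N(s)=\mathbb E\exp(i\sum_{n\le M}s_nA_n)$. Replacing $A_n$ by $B_n/\omega_n^2$ in $\partial_n\varphi_N$ and using (24) gives
$$\partial_n\varphi_N=-s_n\omega_n^{-2}\varphi_N+o(1),$$
locally uniformly in $s$. Hence the $\omega_nA_n$ become independent standard Gaussians. Given the positions, the $\dot A_n$ are centred Gaussians with covariance $\langle f_n'f_l'\rangle\to\delta_{nl}$. Thus the $A_n(t)$ converge to the coefficients of (8).

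By Lemma 4 and stationarity, the left sides of (9) are approximated in $L^2$ by
$$\sum_{n\le M}\xi_n(z(m))A_n(t)\qquad\text{and}\qquad\sum_{n\le M}(r',\xi_n)A_n(t).$$
The errors vanish as $N\to\infty$ and then $M\to\infty$. This proves (a).

Since $\mathbb Ey_i\to z(m)$ when $i/N\to m$, we have $z(m_N(w)/N)\to w$. For $i-m_N(w)=o(N)$, Lemma 3 gives
$$\mathbb Ey_i-w=(1+o(1))\,\frac{i-m_N(w)}{N\rho_0(w)}.$$
The event $\mathcal I(w,t)\ge i$ is the event $y_i(t)\le w$. It can be written as
$$(1+o(1))\big(i-m_N(w)\big)\le-\sqrt{N\theta}\,\rho_0(w)\cdot\sqrt{N/\theta}\,\big(y_i(t)-\mathbb Ey_i\big).$$
Take $i=\lceil m_N(w)+s\sqrt{N\theta}\rceil$ for (b), and $i=\lfloor m_N(w)\rfloor+s$ with integer $s$ for (c). Both statements follow from (a), because $\Xi(t,w)$ has a continuous law. ∎

## 5 Large deviations of linear statistics

The optimality conditions for (11) couple an Euler solution $X$ to a multiplier $\eta$. The multiplier is continuous and satisfies
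$$\eta_{tt}+\mathcal A_X\eta=\sum_j\delta(t-t_j)\,r_j'(X),\qquad \eta=X_t\ \text{ for }t<t_1,\qquad\eta=0\ \text{ for }t>t_n. \tag{25}$$
The following statement is proved in Appendix A.

**Proposition.** *If $\varepsilon=\|r\|$ is small enough, depending only on $k$ and $T$, then (5) and (25) have a solution. The functions $X-\mathrm{id}$, $X_t$ and $\eta$ are $O(\varepsilon)$ in $C^2$, the last one on each closed strip between the times $t_j$.*

*Let $X^\lambda$ be solutions constructed in this way for $\lambda r$. They form a precompact family in the uniform norm, and their limit points solve the problem for the limiting $\lambda$, with the same bounds. As $\lambda\to0$,*
$$\frac{X^\lambda(t)-\mathrm{id}}\lambda\to\sum_j\mathcal A^{-1}\cos\big(\sqrt{\mathcal A}\,(t-t_j)\big)r_j'\quad\text{uniformly.} \tag{26}$$

We compare an arbitrary trajectory with this solution by the relative energy method [17], in a particle form similar to [13]. Using a multiplier to certify global optimality is in the spirit of Brenier's duality for conservation laws [18].

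### 5.1 Proof of Theorem 2

**Fields on the whole line.** Extend $X-\mathrm{id}$ and $\eta$ in $z$ to functions supported in $[-2,2]$. We use a fixed linear extension operator that is bounded in $C^0$, $C^1$ and $C^2$. Then $X(t,\cdot)$ is a diffeomorphism of $\mathbb R$, and we put $u=X_t\circ X^{-1}$.

On the support of the density $\rho$ of $X$, let $h=F'(\rho)$. There, equation (5) says that
$$h_y=-y-X_{tt}\circ X^{-1}.$$
We use this relation to extend $h$ to $\mathbb R$. For small $\varepsilon$ we get $h_-\ge\frac12\operatorname{dist}(y,\operatorname{supp}\rho)$, and so $\rho=P'(h)$. Let $D(t)$ be the relative energy (16) of an arbitrary Newtonian trajectory with respect to $(h,u)$.

Define $\gamma$, $\alpha$ and $\mathcal L$ by
$$\gamma=\eta\circ X^{-1},\qquad\alpha_y=-\gamma_t-2u\gamma_y,\quad\alpha(t,0)=0,\qquad \mathcal L(t)=\langle\alpha+\gamma v\rangle-\int(\alpha+\gamma u)\rho.$$

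**The derivative of $\mathcal L$.** Since $\phi$ is homogeneous, Newton's equations give the exact identity
$$\frac d{dt}\langle\alpha+\gamma v\rangle=\big\langle\alpha_t-y\gamma+(\alpha_y+\gamma_t)v+\gamma_yv^2\big\rangle+kW[\gamma^{[1]}]. \tag{27}$$
Any Euler solution, with density $\tilde\rho$ and velocity $\tilde u$, obeys the same identity. For it one reads $\langle f\rangle=\int f(y,\tilde u)\tilde\rho$ and $W[\chi]=\int\chi F(\tilde\rho)$.

Put $b=\alpha_t-y\gamma+(kh_+-u^2)\gamma_y$. The right side of (27) equals
$$\langle\gamma_y(v-u)^2\rangle+k\Delta_h[\gamma^{[1]}]+\langle b\rangle-k\int\gamma_yP(h).$$
For the fluid $X$ itself the first two terms vanish. Therefore, between the times $t_j$,
$$\mathcal L'=\langle\gamma_y(v-u)^2\rangle+k\Delta_h[\gamma^{[1]}]+\langle b\rangle-\int b\rho.$$

On the support of $\rho$ we have $u_t+uu_y+y=-h_y$. Differentiating $b$ there gives
$$b_y=-(\partial_t+u\partial_y)^2\gamma-\gamma+(k+1)h_y\gamma_y+kh\gamma_{yy}=-(\eta_{tt}+\mathcal A_X\eta)\circ X^{-1}=0.$$
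So $b$ is constant on the support. On $\mathbb R$ its Lipschitz constant is $O(\varepsilon)$, and hence $|\langle b\rangle-\int b\rho|\le C\varepsilon\langle h_-\rangle$. Together with (15), this gives
$$|\mathcal L'(t)|\le C\varepsilon D(t)+o(1), \tag{28}$$
uniformly over times and trajectories.

**Stability.** The function $X_t$ solves the linearized equation without sources, so (28) also holds with $X_t$ in place of $\eta$. In that case $\gamma=u$, and $\alpha=h+\frac12y^2-\frac12u^2$ up to a function of time. The corresponding functional is
$$\mathcal L^0(t)=H/N-\mathcal H[X]-D(t).$$
Both energies are conserved, so $|D'|\le C\varepsilon D+o(1)$. For small $\varepsilon$, Gronwall's lemma gives $D(t)\le2D(0)+o(1)$ on $[0,T]$.

**The comparison inequality.** Return to $\eta$. By (25), $\mathcal L(0)=\mathcal L^0(0)$ and $\mathcal L(T)=0$. At $t_j$ the function $\gamma$ is continuous. The function $\alpha(t_j+)-\alpha(t_j-)+r_j$ is constant on the support and has Lipschitz constant $O(\|r_j\|_{C^7})$. Thus
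$$\mathcal L(t_j+)-\mathcal L(t_j-)=-\Big(\langle r_j\rangle-\int r_j\rho\Big)+O\big(\|r_j\|_{C^7}\langle h_-\rangle\big).$$
Add these jumps to the integral of $\mathcal L'$, and use (28) and the stability bound. For $\varepsilon\le\varepsilon_0(k,T)$ we obtain
$$\Big|\big(S_N-H/N\big)-\big(S[X]-\mathcal H[X]\big)+D(0)\Big|\le\tfrac12D(0)+o(1). \tag{29}$$
This holds uniformly over **all** initial conditions.

**Conclusion.** By (29), $S_N-H/N\le S[X]-\mathcal H[X]+o(1)$ everywhere. On $\{D(0)\le\delta\}$ the reverse inequality holds up to $\frac32\delta+o(1)$. The two parts of Lemma 2 therefore give
$$\frac\theta N\log\mathbb Ee^{NS_N/\theta}\to S[X]-\mathcal H[X]+E_0.$$
Applying (18) to $B=\{D(0)\ge\delta\}$ shows that $D(0)\to0$ in probability under the tilted measure. By stability and (17), the empirical density follows $\rho$ uniformly in time.

Finally, the argument applies to any Euler solution $\tilde X$ in place of the particles. Identity (27) holds for it, and Lemma 1 holds without error by (3). Then (29) gives
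$$S[\tilde X]-\mathcal H[\tilde X]\le S[X]-\mathcal H[X]-\tfrac12D(0).$$
If $\tilde X$ is also a maximizer, then $D\equiv0$. The densities agree by (17), and so $\tilde X=X$. ∎

### 5.2 Proof of the Corollary

(a) For small $\lambda$, let $\Lambda(\lambda)$ be the limit (11) for $\lambda r$, and put $s(\lambda)=S[X^{\lambda r}]$. Uniqueness and the Proposition show that $s$ is continuous. By (26), $s'(0)=\sigma^2$.

By maximality, $s(\lambda)$ is a subgradient of the convex function $\Lambda$. Hence $\Lambda'=s$, and
$$\Lambda(\lambda)=\lambda s(0)+\tfrac12\sigma^2\lambda^2+o(\lambda^2).$$

Every small $\delta>0$ equals $s(\lambda)-s(0)$ for some $\lambda>0$. Maximality shows that $X^{\lambda r}$ attains the minimum in (12), and that $\Psi(\delta)=\lambda s(\lambda)-\Lambda(\lambda)$. So $\Psi$ is a Legendre transform of $\Lambda$. It is therefore continuous and has the stated expansion.

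Chebyshev's inequality gives the upper bound on the probability. For the lower bound, tilt so that $S_N$ concentrates at $s(0)+\delta'$ with $\delta'>\delta$, and let $\delta'\downarrow\delta$.

(b) Smooth each jump on an interval of length $\ell$, obtaining functions $r_j^\ell$. The resulting variance $\sigma_\ell^2$ tends to $\sigma^2$ as $\ell\to0$, because interior point evaluations depend continuously on the point in the norm dual to $a$.

Apply (17), with $h=h_0$, to Lipschitz upper and lower approximations of $f=r_j-r_j^\ell$. Since $P$ is smooth at positive arguments, for small $|\tau|$ we get
$$|\tau|\,\Big|\langle f\rangle_{t_j}-\int f\rho_0\Big|\le D_0+C\ell\tau^2+o(1).$$
Choose $|\tau|=\delta/\sqrt\ell$. On the event $D_0\le\delta^2/\sigma^2$, the centred sharp and smoothed statistics then differ by at most $C\sqrt\ell\,\delta+o(1)$.

By (19), the complementary event has rate at least $\delta^2/\sigma^2$, which is twice the claimed rate. Apply (a) to $r^\ell$, let $\delta\to0$, and then let $\ell\to0$. ∎

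## 6 The Calogero–Moser gas

We now prove Theorem 3. The description of this gas by a freely moving phase-space density with an exclusion bound is known in physics [19, 20]. We have to show that the bound always holds, and that every density obeying it is reached at the cost of its energy alone.

For $k=2$ we have $g=E_0=\frac14$. Define Hermitian matrices
$$Y=\operatorname{diag}(y_j),\qquad L_{jj}=v_j,\qquad L_{jl}=\frac{i}{2N(y_j-y_l)}\quad(j\ne l).$$
Then $H=\frac12\operatorname{Tr}(Y^2+L^2)$. We use the classical solution of the model [21]: the pair $(Y(t),L(t))$ is unitarily equivalent to $(Y\cos t+L\sin t,\ L\cos t-Y\sin t)$.

**A phase-space measure.** The formula
$$f_N(A\times B)=N^{-1}\operatorname{Tr}\big[1_A(Y)1_B(L)\big]$$
defines a probability measure on $\mathbb R^2$. Its first marginal is the empirical density, and $\int\frac12(y^2+v^2)\,df_N=H/N$.

Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. For Lipschitz $\chi$, the entries of $L$ give $\|[\chi(Y),L]\|_2\le\frac12\operatorname{Lip}\chi$. For Hermitian $A$ and $B$ one has $\|e^{i(A+B)}-e^{iA}e^{iB}\|_2\le\|[A,B]\|_2$. Consequently,
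$$\int e^{i(\chi(y)+sv)}df_N=N^{-1}\operatorname{Tr}e^{i(\chi(Y)+sL)}+O(N^{-1/2}).$$

Suppose that $f_N\to f$ weakly. This identity for characteristic functions shows that the flow rotates the limit $f$. It also shows that a kick $v_j\mapsto v_j+\chi(y_j)$, with $\chi$ bounded and Lipschitz, shears $f$ by $(y,v)\mapsto(y,v+\chi(y))$.

Both operations preserve convergence of second moments. For the flow this is conservation of energy. For the kick it follows from $N^{-1}\operatorname{Tr}(L+\chi(Y))^2=\int(v+\chi(y))^2df_N$.

**Exclusion.** Fix $(y_0,v_0)$, and put $A=Y-y_0$, $B=L-v_0$ and $Z=A+iB$. With $e=(1,\dots,1)^T$,
$$ZZ^*+\frac1N=Z^*Z+\frac{ee^T}N.$$
The matrices $ZZ^*$ and $Z^*Z$ have the same spectrum. By rank-one interlacing, their eigenvalues are therefore at least $1/N$ apart. Also $A^2+B^2\ge Z^*Z-\frac1{2N}$. For $c>0$ and every matrix $0\le M\le1$ it follows that
$$N^{-1}\operatorname{Tr}M(c-A^2-B^2)\le\tfrac12c^2+o(1).$$

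Take a finite sum $M=\sum_a\chi_a(Y)\psi_a(L)\chi_a(Y)$, with smooth compactly supported functions satisfying $\sum\chi_a^2\le1$ and $0\le\psi_a\le1$. The commutator bound gives
$$\|\psi_a(L)^{1/2}\chi_a(Y)B\|_2=\|\psi_a(L)^{1/2}B\chi_a(Y)\|_2+O(1).$$
So the normalized trace converges to
$$\int\sum_a\chi_a(y)^2\psi_a(v)\,\big[c-(y-y_0)^2-(v-v_0)^2\big]\,df.$$
Letting the sum approximate the indicator of a disc, we obtain
$$\int\big[c-(y-y_0)^2-(v-v_0)^2\big]_+df\le\tfrac12c^2.$$
This kernel has Lebesgue integral $\pi c^2/2$. Letting $c\to0$ shows that $f$ has a density bounded by $1/\pi$.

In particular, $\mathcal I(w_j,t_j)/N$ converges to the mass of the half-plane in (13). Bounded energy per particle makes $f_N$ tight, and the energy is lower semicontinuous. The large deviation upper bound now follows from (18) with $S_N=0$.

**Lower bound.** Call $f$ *attainable* if, for every $\delta>0$, there is $c>0$ such that the following holds for large $N$: the set where $f_N$ is within Wasserstein-2 distance $\delta$ of $f$ has volume at least $(c/N)^N$. On this set the energy and the counts are close to those of $f$. It therefore suffices to show that every probability density $f\le1/\pi$ of finite energy is attainable.

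The attainable densities form a closed set. The flow and the kicks preserve volume, so this set is invariant under rotations and under bounded Lipschitz vertical shears. By closure and quarter-turns, it is invariant under vertical and horizontal shears by bounded step functions. (Polynomial shears play a similar role in [22].)

The density $1/\pi$ on the centred square of side $\sqrt\pi$ is attainable. To see this, take the $y_j$ within $c/N$ of equally spaced points on its base, and take $|v_j|\le c$. As $N\to\infty$ and $c\to0$,
$$\int\tfrac12v^2\,df_N\to\sqrt\pi\,F(1/\sqrt\pi)=\frac\pi{24}.$$
Among densities bounded by $1/\pi$ with this uniform first marginal, the square is the only one with $\int\frac12v^2f\le\pi/24$.

Cut the square into $p^2$ cells of a grid. Any set of $p^2$ grid cells can be moved to a standard position by three invertible shears:

1. Shift the columns until no two cells share a row.
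2. Shift the rows until the cells occupy columns $1,\dots,p^2$.
3. Shift these columns so that all cells lie in row zero.

Hence the density $1/\pi$ on any union of $p^2$ cells is attainable. As $p\to\infty$, such unions approximate every admissible $f$: one fills the appropriate fraction of each box of a coarser grid. This proves (13).

**Transfer across the centre.** The lines $y=0$ and $y\cos t+v\sin t=0$ cut the plane into four wedges. In a wedge of angle $\varphi$, mass $m$ has least energy $\pi m^2/(2\varphi)$, attained on a circular sector.

The two wedges of angle $t$ carry the mass that changes side. Their masses are $(s\pm q)/2$, with $|q|\le s\le1$. The least total energy for given $s$ is
$$\frac\pi4\Big[\frac{s^2+q^2}t+\frac{(1-s)^2}{\pi-t}\Big].$$
The optimum is $s=\max(t/\pi,|q|)$, which gives (14). ∎

The transition occurs when one of the two crossing wedges empties. For $0<|q|<t/\pi$, the optimal state is a union of sectors whose radii are not all equal. Just after time zero, some vertical lines meet it in two intervals, whereas a cold fluid occupies one interval. This indicates why sharp counts are harder than the smooth observables of Theorem 2.

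## 7 Conclusions

We have derived the multi-time fluctuations of the cold trapped Riesz gas from its Hamiltonian dynamics, for every $k>1$ and on every fixed time interval. Typical fluctuations are carried by the sound modes (7). Large deviations of smooth statistics near the mean are carried by a unique nonlinear Euler flow. The key step is inequality (29), which shows that any departure from this flow costs more energy than it gains in the observable.

For $k\ne2$, we have not determined the large deviation function of sharp counts beyond quadratic order, nor that of smooth statistics far from the mean. We expect both questions to involve the dynamics after waves break. Our method also does not cover $\theta$ of order one, where thermal pressure contributes at leading order.

## Appendix A. Construction of the optimal flow

The sound speed vanishes at the edges of the gas. We therefore use weighted spaces, as in the theory of the physical vacuum boundary [23].

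**Spaces.** Put $d=1-z^2$ and $\kappa=1/k\in(0,1)$. For $\nu\in\{\kappa,\kappa+1\}$, complete the polynomials in the norm
$$\|f\|^2=\sum_{i\le j}\int_{-1}^1d^{\,\nu+i}|f^{(i)}|^2.$$
Call the result $H^j$ when $\nu=\kappa$, and $K^j$ when $\nu=\kappa+1$.

Differentiation maps the orthonormal polynomial of degree $m$ for the weight $d^\nu$ to $\sqrt{m(m+2\nu+1)}$ times the one of degree $m-1$ for $d^{\nu+1}$. The squared norm is thus equivalent to $\sum_m(1+m)^{2j}|\hat f_m|^2$, where the $\hat f_m$ are the expansion coefficients. It follows that:

- the inclusion $H^{j+1}\subset H^j$ is compact;
- $\partial:H^{j+1}\to K^j$ and $\partial^*=-d^{-\kappa}\partial\, d^{\kappa+1}:K^{j+1}\to H^j$ are bounded;
- $\mathcal A=1+\frac k2\partial^*\partial$ is an isomorphism from $H^{j+2}$ to $H^j$.

Cauchy–Schwarz applied to $f^{(j)}$, followed by repeated integration, gives
$$|f^{(i)}|\le C\|f\|\,\big(1+d^{(j-2i-\nu-1)/2}\big),\qquad i<j.$$
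No logarithms occur, because $\nu$ is not an integer. In particular $H^{2i+2}\subset C^i[-1,1]$, and $d^{i/2}|f^{(i)}|\le C\|f\|_{K^{i+3}}$.

We deduce the product estimate
$$\|f_1f_2\|_{K^j}\le C\|f_1\|_{K^m}\|f_2\|_{K^j},\qquad 0\le j\le m,\quad m\in\{6,7\}. \tag{A1}$$
Indeed, in a Leibniz term $f_1^{(p)}f_2^{(q)}$ with $p+q\le j$, either $p\le m-3$ or $q\le j-3$. The pointwise bound applies to that factor, and the other factor is estimated in weighted $L^2$.

For $X$ bounded in $H^7$, the chain rule, (A1) and induction on $j$ also give $\|f\circ X\|_{H^j}\le C\|f\|_{C^j}$ for $j\le6$.

The right side of (5) is
$$\mathcal F(X)=-X+\frac k{2(k+1)}\,\partial^*\big(X_z^{-k-1}\big).$$
By (A1), $\mathcal F$ is analytic near $\mathrm{id}$ as a map $H^8\to H^6$ and as a map $H^7\to H^5$. It satisfies $\mathcal F(\mathrm{id})=0$ and $\mathcal F'(X)=-\mathcal A_X$. It therefore has a local inverse that is Lipschitz at both levels.

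**The linear equation.** For a small fixed $\delta$, let $\mathcal K$ be the set of paths on $[0,T]$ with
$$\|X(t)-\mathrm{id}\|_{H^8}\le\delta,\qquad\|X(t)-X(s)\|_{H^7}\le\delta|t-s|.$$
This set is convex and compact in $C([0,T];H^7)$.

For $X\in\mathcal K$, estimate (A1) shows that $\mathcal A_t=\mathcal A_{X(t)}$ is a small perturbation of $\mathcal A$ and is Lipschitz in $t$. This holds as a map $H^j\to H^{j-2}$ for $2\le j\le7$, and as a form on $H^1$. So $\mathcal A_t$ is positive and self-adjoint. For $j\le7$, the norms $\|\mathcal A_t^{j/2}f\|_{H^0}$ are equivalent to the $H^j$ norm, and they change by factors $1+O(|t-s|)$ between times $s$ and $t$.

We solve $\eta_{tt}+\mathcal A_t\eta=0$ by Kato's method [24], freezing the operator on short time intervals. On each interval the quantity
$$\|\mathcal A_t^{7/2}\eta\|_{H^0}^2+\|\mathcal A_t^3\eta_t\|_{H^0}^2$$
is conserved. The changes of norm between intervals have product at most $e^{CT}$. Passing to the limit gives a solution, in either direction of time, with
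$$\sup_t\|(\eta,\eta_t)\|_{H^7\times H^6}\le C_T\,\|\text{data}\|_{H^7\times H^6}. \tag{A2}$$
The solution is unique by the basic energy estimate in $H^1\times H^0$.

**The fixed point.** Given $X\in\mathcal K$, perform three steps.

1. Solve the equation in (25) backwards from zero data at $T$. Its sources are jumps $r_j'(X(t_j))\in H^6$ of $\eta_t$.
2. Solve $V_{tt}+\mathcal A_XV=0$ forwards, with the data of $\eta$ at time zero.
3. Set $\hat X(t)=\mathcal F^{-1}(V_t(t))$.

By (A2), $V_t$ is $O(\varepsilon)$ in $H^6$ and has Lipschitz constant $O(\varepsilon)$ in $H^5$. Thus $\hat X$ obeys the bounds defining $\mathcal K$ with $C_T\varepsilon$ in place of $\delta$. For small $\varepsilon$, it lies in $\mathcal K$.

The map $X\mapsto\hat X$ is continuous. Indeed, along a convergent sequence of $X$, compactness and uniqueness for the linear problems give convergence of $V_t$ in $C([0,T];H^5)$. Schauder's theorem therefore provides a fixed point.

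At the fixed point, differentiating $\mathcal F(X)=V_t$ gives $\mathcal A_XX_t=\mathcal A_XV$. Hence $X_t=V$ and $X_{tt}=\mathcal F(X)$, which is (5). By uniqueness $\eta=V$ before $t_1$, so (25) holds.

Between the jumps, $(\eta,\eta_t,\eta_{tt})$ is continuous and $O(\varepsilon)$ in $H^6\times H^5\times H^4$. The same is true for $V$. The embeddings above then give the stated $C^2$ bounds.

The continuity argument applies equally when $r$ is replaced by $\lambda r$ and $\lambda$ varies. This gives the assertion about limit points. As $\lambda\to0$ we have $X^\lambda\to\mathrm{id}$, and the same argument shows that $V/\lambda$ converges to
$$V^0(t)=\sum_j\mathcal A^{-1/2}\sin\big(\sqrt{\mathcal A}\,(t_j-t)\big)r_j'.$$
Therefore $(X^\lambda-\mathrm{id})/\lambda\to-\mathcal A^{-1}V^0_t$ in $C([0,T];H^7)$, which is (26). ∎
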